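# A Short Proof of the Partition Criterion for Target Controllability of Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the target controllability criterion of Ji, Ji, Liu, and Lin. A first-order multiagent system is considered on a directed graph with positive weights. The graph has an equitable partition in which every leader forms its own cell, and followers at the same distance from the leader set are assumed to share a cell. The criterion states that the system is then target controllable exactly when all targets are reachable and lie in distinct cells. The proof shows directly that the indicator vector of each distance layer belongs to the controllable subspace, using one multiplication by the Laplacian per layer. It needs neither an analysis of the entries of matrix powers nor a rank computation. Under the same assumptions, it also gives a basis of the controllable subspace and the criterion for high-order integrator agents.

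**Keywords:** Controllable subspace, equitable partition, multiagent system, target controllability.

## I. Introduction

A multiagent system is usually steered through a few leaders, whose influence spreads to the other agents along a communication graph. A basic question is what this graph reveals about the states that can be attained.

Controllability goes back to Kalman [1], and Tanner studied it for leader-follower networks [2]. Rahmani et al. identified equitable partitions as an obstruction to it [3]. Zhang, Cao, and Camlibel bounded the controllable subspace from above by almost equitable partitions and bounded its dimension from below by distances [4]. Aguilar and Gharesifard treated such partitions on weighted digraphs [5], and Yazıcıoğlu et al. sharpened the distance bound for several leaders [6].

Often only selected agents, called targets, have to be controlled. Gao et al. studied this problem for complex networks [7], and van Waarde et al. gave a sufficient condition in terms of distances [8]. Ji, Ji, Liu, and Lin obtained a necessary and sufficient condition for graphs in which each distance layer lies in one cell of an equitable partition [9, Theorem 1]. Their sufficiency proof reduces the controllability matrix by block column operations, tracks the signs of entries through matrix powers, and reads off the rank from a staircase form. The shortest route we know from the other literature replaces this calculation by the distance method of [4], [6], [8]. That method still needs a lemma on the zero and nonzero entries of Laplacian powers, followed by a triangular rank argument.

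In this paper, both steps are removed. A short induction shows that the indicator vector of every layer is controllable. When the targets are reachable and lie in distinct cells, these vectors and the indicators of the leaders supply the standard basis of the output space. For necessity we use the known invariance argument of [4], [5], written out in full. This also repairs a step of [9] that relies on a symmetry the graph need not have.

The induction is a layer-by-layer analogue of zero forcing, which enlarges a set of controllable nodes one node at a time [10], [11]. It also resembles the classical recurrence for the distance matrices of a distance-regular graph [12]. The criterion itself is due to [9], and the contribution here is the shorter proof.

Section II fixes notation. Section III proves the criterion, and Section IV transfers it to high-order agents. Section V contains examples, and Section VI concludes.

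## II. Preparatory Knowledge

Let $\mathcal G$ be a directed graph without self-loops on $\mathcal V=\{1,\dots,n\}$. If there is an edge from $j$ to $i$, then $j$ is a *parent* of $i$ and the edge has weight $a_{ij}>0$. Otherwise $a_{ij}=0$. The Laplacian $L$ acts by

$$
(Lx)_i=\sum_{j}a_{ij}(x_i-x_j). \tag{1}
$$

For $S\subseteq\mathcal V$, let $\mathbf 1_S\in\mathbb R^n$ be its indicator vector, and let $a_i(S)=\sum_{j\in S}a_{ij}$ be the weight that node $i$ receives from $S$. Write $e_i=\mathbf 1_{\{i\}}$.

**Definition 1.** A partition of $\mathcal V$ into *cells* is *equitable* if $a_i(C)=a_{i'}(C)$ for every cell $C$ whenever $i$ and $i'$ share a cell.

**Definition 2.** Fix $T>0$. The system $\dot x=Ax+Bu$, $y=Hx\in\mathbb R^p$, is *output controllable* if, from every $x(0)$, every value of $y(T)$ is attained by some continuous input. Its *controllable subspace* $\mathcal K$ is the smallest $A$-invariant subspace containing the columns of $B$, that is, the span of the columns of all $A^kB$, $k\ge0$.

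The following standard fact is the only result from control theory that is needed.

**Lemma 1.** *The system is output controllable if and only if $H\mathcal K=\mathbb R^p$.*

*Proof.* One has
$$
y(T)=He^{AT}x(0)+\int_0^T He^{As}Bu(T-s)\,ds .
$$
The values of the integral form a subspace $Y$, and output controllability means $Y=\mathbb R^p$. A vector $q$ is orthogonal to $Y$ exactly when $q^\top He^{As}B=0$ on $[0,T]$. By the exponential series, this holds exactly when $q^\top HA^kB=0$ for all $k$, that is, when $q\perp H\mathcal K$. Hence $Y=H\mathcal K$. ∎

## III. Target Controllability of a First-Order Multiagent System

Let $\mathcal V_L=\{1,\dots,l\}$ be the leader set, and call the other nodes followers. Let $\bar v_1,\dots,\bar v_p$ be distinct target nodes, which may include leaders. The system is

$$
\dot x=-Lx+Bu,\qquad y=Hx, \tag{2}
$$

where $B=[e_1,\dots,e_l]$ and $Hx=(x_{\bar v_1},\dots,x_{\bar v_p})^\top$. It is *target controllable* if it is output controllable. From now on, $\mathcal K$ denotes its controllable subspace.

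**Definition 3.** A node is *reachable* if it is a leader or a directed path leads to it from a leader. A follower is *$\delta$-reachable* if a shortest path to it from the leader set has $\delta+1$ edges. The $\delta$-reachable nodes form the *layer* $D_\delta$, $\delta\ge0$. The leader singletons and the nonempty layers are called *blocks*. Thus the blocks partition the reachable nodes.

**Theorem 1.** *Let the edge weights be positive, and let $\pi$ be an equitable partition in which every leader forms its own cell. Suppose that each layer is contained in one cell. Then system (2) is target controllable if and only if all targets are reachable and no two targets share a cell.*

*Proof.* (Necessity). Let $\mathcal U$ be the space of vectors that are constant on each cell and zero at every unreachable node. It contains $e_1,\dots,e_l$. If $x\in\mathcal U$ has value $x_C$ on the cell $C$, then
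$$
(Lx)_i=\sum_{C\in\pi}a_i(C)(x_i-x_C), \tag{3}
$$
which depends only on the cell of $i$. If $i$ is unreachable, then so are its parents, and (1) gives $(Lx)_i=0$. Thus $L\mathcal U\subseteq\mathcal U$, and therefore
$$
\mathcal K\subseteq\mathcal U. \tag{4}
$$
An unreachable target gives a coordinate that vanishes on $H\mathcal K$, and two targets in one cell give two coordinates that agree on $H\mathcal K$. In either case $H\mathcal K\ne\mathbb R^p$, so the system is not target controllable by Lemma 1.

(Sufficiency). We claim that $\mathbf 1_D\in\mathcal K$ for every block $D$. This holds for the leader singletons. Let $D=D_\delta$, and assume inductively that it holds for the blocks making up
$$
S=\mathcal V_L\cup D_0\cup\dots\cup D_{\delta-1},
$$
where $S=\mathcal V_L$ if $\delta=0$. Then $z=-L\mathbf 1_S\in\mathcal K$. For $i\notin S$, formula (1) gives $z_i=a_i(S)$. This is positive if $i\in D$ and zero otherwise, because $D$ consists of the nodes outside $S$ that have a parent in $S$. By (4), $z$ is constant on each cell, hence on each block. Therefore
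$$
z=c\,\mathbf 1_D+\sum_{\text{blocks }E\subseteq S}c_E\mathbf 1_E,\qquad c>0. \tag{5}
$$
Both $z$ and the sum lie in $\mathcal K$, so $\mathbf 1_D\in\mathcal K$. The claim follows.

Now suppose that the targets are reachable and lie in distinct cells. Then $\bar v_k$ lies in a block $D$ containing no other target, so $H\mathbf 1_D$ is the $k$-th standard basis vector of $\mathbb R^p$. Hence $H\mathcal K=\mathbb R^p$, and Lemma 1 completes the proof. ∎

**Remark 1.** Theorem 1 of [9] is the case $\pi=\pi_{0EP}$, the coarsest equitable partition with singleton leaders. Its clause on $\delta$-reachable nodes is the layer hypothesis above, as its proof and [9, Remark 2] show. Positivity of the weights is used there through the proof of [9, Proposition 1]. Examples 2 and 3 show that neither assumption can be deleted.

**Remark 2.** In (3), the cell containing $i$ contributes zero. The proof therefore works unchanged for *almost equitable* partitions, where $a_i(C)=a_{i'}(C)$ is required only for cells $C$ other than the common cell of $i$ and $i'$. Necessity does not use the layer hypothesis. The induction does use it, whereas the longer distance method of [8] also gives sufficient conditions on graphs where it fails.

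**Corollary 1.** *Under the assumptions of Theorem 1, the indicator vectors of the blocks form a basis of $\mathcal K$. For every target set, $\dim H\mathcal K$ is the number of blocks containing a target.*

*Proof.* These vectors lie in $\mathcal K$ and have disjoint supports. They span $\mathcal K$ by (4). Their images under $H$ also have disjoint supports, and $H\mathbf 1_D\neq0$ exactly when $D$ contains a target. ∎

For a connected undirected graph with unit weights and one leader, this description of $\mathcal K$ also follows from the two bounds of [4], which then coincide.

## IV. Target Controllability of a High-Order Multiagent System

Consider agents of order $m\ge1$, governed by

$$
x^{(m)}=-Lx+Bu,\qquad y=Hx. \tag{6}
$$

Target controllability means output controllability with the state $(x,\dot x,\dots,x^{(m-1)})$. The next statement is [9, Theorem 3], and it shows that Theorem 1 also holds for (6).

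**Theorem 2.** *For the same graph, leaders, and targets, system (6) is target controllable if and only if system (2) is.*

*Proof.* The state and input maps of (6) are
$$
\mathcal A(\xi_1,\dots,\xi_m)=(\xi_2,\dots,\xi_m,-L\xi_1),\qquad \mathcal Bu=(0,\dots,0,Bu).
$$
Let $\mathcal M$ be its controllable subspace. The product $\mathcal K^m$ is $\mathcal A$-invariant and contains the image of $\mathcal B$, so $\mathcal M\subseteq\mathcal K^m$.

Conversely, $\mathcal A^m$ acts as $-L$ on each component, so $\mathcal M$ contains $(0,\dots,0,\xi)$ for every $\xi\in\mathcal K$. Applying $\mathcal A$ at most $m-1$ times moves $\xi$ to any other position. Thus $\mathcal M=\mathcal K^m$. Its image under the output map is $H\mathcal K$, and Lemma 1 applies. ∎

## V. Illustrative Examples

In each example, node 1 is the only leader and all unlisted weights are zero.

**Example 1.** Let
$$
-L=\begin{bmatrix}
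-1&0&0&0&1\\
1&-2&1&0&0\\
1&1&-2&0&0\\
1&1&0&-2&0\\
0&0&0&3&-3
\end{bmatrix}.
$$
Here $\pi_{0EP}=\{\{1\},\{2,3,4\},\{5\}\}$, with $D_0=\{2,3,4\}$ and $D_1=\{5\}$. The two instances of (5) are
$$
-Le_1=\mathbf 1_{D_0}-e_1,\qquad -L(e_1+\mathbf 1_{D_0})=3\,\mathbf 1_{D_1}-e_1 .
$$
The system is target controllable exactly when at most one of the nodes $2,3,4$ is a target.

The necessity proof in [9] asserts that exchanging two nodes of a cell preserves the follower submatrix of $L$. Here the nodes $2,3,4,5$ send total weights $2,1,3,0$ to the other followers, so no nontrivial permutation preserves that submatrix. Identity (3) needs no such symmetry.

**Example 2.** Let $n=4$, $a_{21}=1$, $a_{31}=2$, and $a_{24}=w>0$, with targets 2 and 3. The followers receive different weights from the leader, so all cells are singletons. The targets are reachable and lie in distinct cells, but $D_0=\{2,3\}$ violates the layer hypothesis. One has
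$$
-Le_1=e_2+2e_3,\qquad L(e_2+2e_3)=(1+w)e_2+4e_3 .
$$
For $w=1$, $\mathcal K=\operatorname{span}\{e_1,e_2+2e_3\}$ and the system is not target controllable. Thus the layer hypothesis cannot be deleted. For $w=2$, $\mathcal K$ contains $e_2$ and $e_3$, and the system is target controllable. Thus the layer condition must be read as a hypothesis of the criterion, since it does not follow from target controllability.

**Example 3.** Allow a negative weight, and let $n=4$, $a_{21}=a_{31}=a_{42}=1$, and $a_{43}=-1$. The partition $\{\{1\},\{2,3\},\{4\}\}$ is equitable and satisfies the layer hypothesis. Since $-Le_1=e_2+e_3$ and $L(e_2+e_3)=e_2+e_3$, every vector of $\mathcal K$ vanishes at node 4. The single reachable target 4 therefore cannot be controlled, and the criterion fails for signed weights.

## VI. Conclusion

For positive weights and an equitable partition with singleton leaders in which each layer lies in one cell, the criterion of [9] has been derived from two observations. Controllable vectors are constant on cells and vanish at unreachable nodes. Applying the Laplacian to the indicator of the leaders and the earlier layers yields the indicator of the next layer, up to scaling and vectors already obtained. Together these observations determine the controllable subspace, and they remain valid for almost equitable partitions.
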